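# Quickest Flows without Waiting: A polylogarithmic approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study multicommodity quickest flows in the lane model of Köhler, Möhring, and Spenke. The graph is undirected, flow is integral, a node holds one unit at a time, and units cannot pass each other on an edge. Routes may repeat nodes. Demands and positive integral transit times are arbitrary, and there are no time windows.

For $k$ commodities, we give a randomized polynomial algorithm that routes all flow without any waiting, within $(\log k)^{O(1)}$ times the optimal horizon. This holds even against an optimum that may wait. The previous guarantee was $k$. If terminals may use all their edges simultaneously, the same factor holds for bounded terminal degree, in particular in grids, and it is polylogarithmic in $k$ and the graph size otherwise. We also show that forbidding waiting can cost a factor of $(\log k)^{1/2-o(1)}$.

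## 1 Introduction

Köhler, Möhring, and Spenke [14] proposed a model of flows over time for vehicles on narrow lanes. They solved the single commodity problem without time windows and proved the multicommodity problem NP-hard. Their best approximation factor for $k$ commodities is $k$, obtained by serving one commodity after another. This leaves open whether a lane network can always be used by many commodities in parallel.

We show that it can, even if no vehicle may ever stop. The static capacity of the network and its transit times determine the optimal horizon up to a factor of $(\log k)^{O(1)}$. Thus integrality, the ban on passing, and the ban on waiting together cost only this factor, whatever the size of the graph, the demands, and the positive transit times.

### Related work

**Flows over time:** Fleischer and Skutella [11] turn length-bounded static flows into fractional flows over time without storage, losing a factor of 2. Groß and Skutella [12] show that storage can be worth this factor. We use a lower bound of the same kind. Their flows are fractional, however, and are not subject to lane conflicts.

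**Packets and vehicles:** With buffers, packets can be scheduled in time linear in congestion plus dilation (Leighton, Maggs, and Rao [15]). Without waiting and on prescribed paths, this fails by a polynomial factor (Busch et al. [4]). Busch, Magdon-Ismail, and Mavronicolas [3] emulate buffers with polylogarithmic overhead by letting packets circulate. We borrow that idea. Their construction uses unit-time links that carry both directions at once and nodes that hold several packets. Lanes offer neither.

For vehicles that may wait, Schüpbach and Zenklusen [17] obtain an $O(\sqrt k)$-approximation and a horizon of $\mathrm{polylog}(k)\cdot\mathrm{OPT}+k$. Bayen, Goodman, and Vinitsky [2] study unit demands without waiting in digraphs, analyze an algorithm with ratio $\Theta(k)$, and leave undirected graphs to future work. We know of no earlier $o(k)$-approximation for the lane model without waiting.

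**Disjoint paths:** We use well-linked decompositions (Chekuri, Khanna, and Shepherd [6]), the cut-matching game [13], and confluent flows [7]. Lemma 8 adapts the clustering argument of Chuzhoy [8], with a potential in the style of Chekuri and Chuzhoy [5]. That line of work produces paths of small congestion. Our task is to remove all remaining conflicts without buffers, while keeping routes short.

### Our model

We are given an undirected graph $G$ with $n$ nodes and positive integral transit times $\tau$. There are $k\ge2$ commodities with terminals $s_i\ne t_i$ and integral demands $d_i$. Numbers are encoded in binary. There are no time windows, since these rule out approximation [14, Theorem 2 and Lemma 3].

Each unit receives an integral start time and a walk from its source to its sink. It occupies nothing before it starts or after it arrives. At each time step, at most one unit is at a node and at most one enters an edge. On an edge, units can neither turn nor pass each other, in either direction. They never wait in nodes. The optimal horizon is $T_{\rm wait}$ if waiting on edges is allowed and $T_{\rm nowait}$ otherwise.

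We count departures and arrivals as node visits. In [14], a terminal may use several edges at once. Section 5.1 treats that convention.

### Outline

Section 2 states the main theorem and reduces it to well-connected instances. Section 3 finds in these a subgraph that serves as a switch, together with many disjoint cycles attached to it. The cycles are at least about as long as the routes through the switch, and the terminals reach the switch without touching them. In Section 4, laps on the cycles synchronize all traffic with a clock of random frequency. Section 5 discusses terminal capacities and the value of waiting.

## 2 From static flows to trains

### 2.1 The main result

A *static flow* is a weighted family of walks. Its *congestion* is the largest total weight of visits to a node. Its *length* is the weighted sum of the transit times of its walks. For a subgraph $H$, let $\tau(H)$ be the total transit time of its edges.

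Let $T^*$ be the least $T$ for which there are static $s_i,t_i$-flows of value $d_i$ and length at most $d_iT$, with joint congestion at most $2T$. This is a linear program. Forgetting the timing of a feasible solution shows that
$$T^*\le T_{\rm wait}\le T_{\rm nowait}.$$

**Theorem 1.** *There is an absolute constant $c$ with the following property. For every undirected instance with positive integral transit times and no time windows, a feasible flow without waiting and with horizon $O(\log^c k)\cdot T^*$ can be computed in expected polynomial time.*

We do not optimize $c$. A *train* is a set of units with a common source and a common sink, called its two *ends*. All units of a train will follow the same walk, and their start times will be given by a short formula.

**Proposition 2.** *Let the transit times be non-negative integers such that every cycle has positive length, and let $g,C$ be positive integers. Consider $N$ trains of at most $g$ units each. Suppose that each train has a static flow of value 1 and length at most $gC$, and that these flows have joint congestion at most $C$.*

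*Then all units can be routed without waiting within time $O(\log^c 2N)\cdot gC$. No two units are simultaneously at one node, or on one edge in opposite directions. No unit uses an edge twice in succession. The expected running time is polynomial in $C$ and the input size.*

*Proof of Theorem 1.* Put $g=\max\{1,\lfloor T^*/k\rfloor\}$ and $C=\lceil 3T^*/g\rceil\le 6k$. Split commodity $i$ into $\lceil d_i/g\rceil$ trains, and give each the commodity's static flow divided by $d_i$. We may assume that these flows use simple paths.

If $g=1$, the congestion is at most $2T^*$. Otherwise it is at most $2T^*/g+k\le C$. Moreover, $N\le kC$ and $T^*\le gC\le4T^*$. Apply Proposition 2. □

The proof of Proposition 2 extends to the end of Section 4. We put
$$T=gC,\qquad \lambda=2+\log_2N,$$
and write $a\lesssim b$ if $a\le\lambda^{O(1)}b$ with an absolute exponent. It suffices to route $\gtrsim N$ trains in time $\lesssim T$, because $\lesssim1$ repetitions then route all trains. The outcome of every random choice below can be checked, and the choice is repeated if it fails.

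### 2.2 Tools

A *linkage* is a set of node-disjoint paths. A node set $U$ is *well-linked* in a graph if that graph carries an *all-pairs flow*, which sends $1/|U|$ between every ordered pair of $U$, with congestion $\lesssim1$. We need two simple properties.

**(W1)** Any demands in which each node of $U$ sends and receives at most $B$ can be routed with congestion $\lesssim B$. The length is at most $2B$ times that of the all-pairs flow. To see this, route through a uniformly distributed intermediate node. In particular, subsets of $U$ are well-linked.

**(W2)** If walks of total weight $j$ are deleted from the all-pairs flow, then all but $4j$ nodes of $U$ are well-linked in the union of the remaining walks. Indeed, keep the nodes that still send at least $3/4$. Any two of them send at least $1/2$ to common destinations. Routing through these destinations increases congestion by a factor of at most 4.

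We use the following published results, all of which come with polynomial algorithms.

* **Flows and cuts** [16]. Consider edge capacities, node weights $\pi$ supported on $r$ nodes, and $\varphi>0$. One can find either a cut of capacity less than $\varphi$ times the weight of its lighter side, or a flow sending $\pi(u)\pi(v)/\pi(V)$ between all pairs that exceeds the capacities by a factor of $O(\varphi^{-1}\log r)$. Also, if every set $S$ of at most $r/2$ nodes in an $r$-node digraph has $\Omega(|S|)$ entering and $\Omega(|S|)$ leaving arcs, there is an all-pairs flow with arc loads $O(\log r)$.
* **Cut-matching game** [13]. There is a randomized strategy that adaptively proposes $O(\log^2r)$ bisections of an $r$-set. If each is answered by any perfect matching between its halves, the union of the matchings has edge expansion $\Omega(1)$ with high probability.
* **Confluent flows** [7]. Suppose that node supplies in a digraph can be sent to $r$ sinks with congestion $B$. Then they can be covered by node-disjoint in-trees rooted at the sinks, each with total supply at most $(1+\ln r)B$.
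* **Boosting** [5, Theorems 2.6 and 2.11 of the arXiv version]. Consider a connected graph of maximum degree at most $\Delta$, where $\Delta\ge3$, and disjoint $r$-sets $A_1,A_2$. Suppose that every cut has at least $\alpha\le1$ times as many edges as the smaller of its two parts of $A_1\cup A_2$. Then one can find subsets $A_i'\subseteq A_i$ of size at least $\lfloor r(\alpha/(\Delta\log r))^{O(1)}\rfloor$ such that any equal-sized subsets of $A_1'$ and $A_2'$ are joined by a linkage.

We first make confluent flows respect lengths.

**Lemma 3.** *Let a flow send supplies $a(v)$ to at most $2N$ sinks, with congestion $B$ and length $\Lambda$ under arbitrary non-negative edge lengths. Let $0<\varepsilon\le1/2$. Then one can cover the supplies by node-disjoint in-trees, rooted at sinks and using only arcs of the flow, such that each tree has supply $\lesssim B/\varepsilon$ and*
$$\sum_v a(v)\,\mathrm{depth}(v)\le \Lambda/(1-\varepsilon).$$

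*Proof.* On the arcs of the given flow, compute a minimum length flow with node capacities $B/\varepsilon$. Let $z_v\ge0$ be optimal dual node prices. Let $p(v)$ be the distance from $v$ to the sinks, counting both lengths and prices.

The dual optimum $\sum a(v)p(v)-(B/\varepsilon)\sum z_v$ is non-negative. Pricing the given flow therefore yields
$$\sum a(v)p(v)\le\Lambda+B\sum z_v\le\Lambda+\varepsilon\sum a(v)p(v).$$
The optimal flow uses only shortest paths. Hence every path from $v$ to a sink along its arcs has length at most $p(v)$. Apply the confluent flow theorem to these arcs. □

**Lemma 4.** *Let $x_1,\dots,x_w$ be distinct nodes of a well-linked set, and likewise $y_1,\dots,y_w$, where $w\le 2N$ is even. One can find $\lesssim1$ linkages with the following properties.*

* *Each path leads from some $y_a$ to some $x_b$ with $a\neq b$.*
* *The digraph on $\{1,\dots,w\}$ with an arc $(a,b)$ for each such path has an all-pairs flow with arc loads $\lesssim1$.*
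* *The total length of the paths is $\lesssim$ the length of the all-pairs flow of the well-linked set.*

*Proof.* Play the cut-matching game. For a bisection $(A,B)$, property (W1) and min-cost flow integrality give an integral flow from $\{y_a:a\in A\}$ to $\{x_b:b\in B\}$. It has congestion $j\lesssim1$ and at most twice the length of the all-pairs flow.

By total unimodularity [1], this flow is a sum of $j$ integral flows of congestion at most 1. These give $j$ linkages, which together define a perfect matching. Answer with that matching, and add linkages from $B$ to $A$ in the same way.

The resulting digraph is regular, so every cut has equally many arcs in both directions. It expands, and the directed flow-cut theorem applies. □

### 2.3 Splitting the instance - Few trains

**Lemma 5.** *Suppose that some trains have paths of length $\lesssim T$ in a forest, with $\lesssim C$ trains per tree. Then a fraction $\gtrsim1$ of them can be routed in time $\lesssim T$.*

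*Proof.* From each tree, remove a node such that every remaining component contains at most half of the tree's ends, and recurse. There are at most $\lambda$ levels. Assign each train to the first removed node on its path, and keep the level with the most trains.

Direct each branch at a removed node of that level towards it or away from it, at random. Each train of the level follows these directions with probability at least $1/4$. Let the units of such trains pass their assigned node at distinct consecutive times. Two units that met elsewhere would pass this node simultaneously, so there is no conflict. □

**Lemma 6.** *One can find node-disjoint subgraphs, called parts, such that at least $N/4$ trains are internal, that is, have both ends in one part. A part containing $M$ ends has at least $M/16$ internal trains. Moreover,*

**(P)** *the part carries a flow sending $1/M$ between every ordered pair of its ends, with congestion $\lesssim C$ and length $\lesssim MT$.*

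*Proof.* Give each edge a capacity $c_e$ equal to the total flow of the trains on it. The capacities at a node sum to at most $2C$, and $\sum c_e\tau_e\le NT$. Weight each node by its number of ends, which is at most $C$.

Split recursively by the flow-cut theorem with $\varphi=1/(4\lambda)$. An end lies on the lighter side at most $\lambda$ times, so the total capacity cut is at most $N/2$. Hence at least $N/2$ trains are internal.

Discard parts with fewer than $M/16$ internal trains. Also discard those in which $\sum c_e\tau_e$ exceeds $8T$ times the number of internal trains. Each step loses at most $N/8$ trains. In the remaining parts, the flow given by the flow-cut theorem satisfies (P). □

The parts can be served in parallel. From now on we work in one part and put
$$m=M/C.$$

Suppose first that $m\le\lambda^{c_0}$, for a constant $c_0$. By (P), the average distance between two ends is $\lesssim T$. So some end has all but $M/32$ ends within distance $\lesssim T$. Lemma 5, applied to a shortest path tree, routes $\gtrsim M$ trains.

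It remains to treat $m>\lambda^{c_0}$. No exponent below depends on $c_0$. We choose $c_0$ last, so that all quantities of size $\gtrsim m$ are as large as needed.

## 3 Many trains - Cycles as buffers

### 3.1 A short subgraph of small degree

**Lemma 7.** *One can find a set $Y$ of centres with $m\lesssim|Y|\le m$, and a subgraph $R$, such that:*

1. *There is a flow of congestion $\lesssim1$ and length $\lesssim mT$ in which every centre spreads one unit uniformly over the $M$ ends.*
2. *$R$ is connected, has maximum degree $\lesssim1$, and satisfies $\tau(R)\lesssim mT$. The set $Y$ is well-linked in $R$.*

*Proof.* Put $\varepsilon=1/(4\lambda)$. We maintain disjoint rooted trees that cover all ends, each containing at least one and $\lesssim C$ ends. Initially they are single nodes. Let $t$ be their number and $d$ the average depth of an end. A tree is *heavy* if it contains at least $C$ ends. We stop when the heavy trees contain at least $\varepsilon M$ ends.

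Otherwise $t\ge m/2\ge4$. Ignore the heavy trees and those with fewer than $\varepsilon M/t$ ends. Sort the others by increasing average depth, and take the shortest prefix that contains at least $\varepsilon M/4$ ends. It has at most $t/4+1\le t/2$ trees, and its ends have average depth at most $d/(1-2\varepsilon)$.

Send one unit from every end uniformly to the ends of this prefix, using (P) scaled by at most $4/\varepsilon$. Continue along the trees to their roots. This flow has congestion $\lesssim C$. The bound is the same in every round, since only trees with fewer than $C$ ends are used. Lemma 3 gives at most $t/2$ new trees, with average depth
$$d'\le\frac1{1-\varepsilon}\Big(\frac d{1-2\varepsilon}+\lambda^{O(1)}T\Big).$$
There are at most $\lambda$ rounds, so $d\lesssim T$ throughout.

Let $Y$ consist of the roots of the final heavy trees, dropping one if their number is odd. Then $m\lesssim |Y|\le m$. Each root spreads one unit over the ends of its own tree, so an end receives at most $1/C$. Continuing with (P) proves the first claim.

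Following these flows forwards and backwards gives an all-pairs flow on $Y$ of congestion $\lesssim1$ and length $\lesssim mT$. Apply Lemma 4 with $x_a=y_a$ ranging over $Y$, and let $R$ be the union of the linkages. □

### 3.2 Three clusters in a row

**Lemma 8.** *One can find subgraphs $K_1,\Omega,K_2$ of $R$ such that $K_1$ and $K_2$ are node-disjoint and $\Omega$ is connected. The sets $U_i=V(K_i)\cap V(\Omega)$ have the same even size $w$, with $m\lesssim w\le m$, and consist of leaves of $\Omega$. Moreover:*

1. *$U_i$ is well-linked in $K_i$.*
2. *Any equal-sized subsets of $U_1$ and $U_2$ are joined by a linkage in $\Omega$.*
3. *The nodes of $U_1\cup U_2$ can be joined to centres by walks in $R$ with congestion $\lesssim1$.*

*Proof.* For $S\subseteq V(R)$, let $b(S)$ be the number of edges of $R$ leaving $S$, plus $|S\cap Y|$. Let $\kappa=\lfloor m/\lambda^{c_1}\rfloor$ for a large constant $c_1$. Call $S$ *small* if $b(S)<\kappa$, and *large* if it has no small superset. A minimum cut computation tests largeness.

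We maintain a partition of $V(R)$ into small sets, starting with singletons. Let $\mu$ be the number of edges between different sets, and let
$$\Phi=\sum_S b(S)=2\mu+|Y|.$$
Each set contains at most half of the centres. Since $Y$ is well-linked, $\mu\gtrsim|Y|$, and hence $\mu\gtrsim\Phi$. We choose $c_1$ so that $\kappa\le\mu/10^4$ always holds. We show how to either prove the lemma or decrease the integer $\Phi$.

**Three regions:** Colour the sets independently and uniformly with three colours. Let $X_i$ be the union of the sets of colour $i$. The number of the $\mu$ edges that lie inside $X_i$ has mean $\mu/9$ and variance at most $2\kappa\mu$. By Chebyshev's inequality, with constant probability it is at least $\mu/18$ for all three colours. Then
$$b(X_i)\le\sum_{S\text{ of colour }i}b(S)-\mu/9. \tag{1}$$

**Splitting the regions:** We refine each $X_i$ into *pieces*, starting with the single piece $X_i$. Put $\varphi=\mu/(432\lambda\Phi)\gtrsim1$. Consider a split of a piece whose two sides contribute $1\le z_1\le z_2$ to its value $b=z_1+z_2=:z$. Call the split *legal* if it cuts $t\le\varphi\min(z_1,\kappa)$ edges. Define
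$$\rho(z)=1+24\varphi\ln\frac{(\kappa+1)z}{\kappa+z}.$$
For $z\ge1$, this function is increasing and lies between 1 and $1+\mu/(18\Phi)\le2$.

For a legal split, put $y=z_1+t\le 2z/3$. Using $\ln x\ge1-1/x$, we get
$$y\big(\rho(z)-\rho(y)\big)\ge y\big(\rho(3y/2)-\rho(y)\big)\ge\frac{8\varphi\kappa y}{\kappa+y}\ge4t.$$
Since $z_2+t\le z$, it follows that
$$y\rho(y)+(z_2+t)\rho(z_2+t)\le(z+2t)\rho(z)-4t\le z\rho(z).$$
Thus legal splits do not increase $\sum b\,\rho(b)$. The $b$-values of the pieces of $X_i$ therefore always sum to at most $b(X_i)+\mu/18$.

**A region without a large piece:** Replace the sets of this colour by its pieces. By (1), $\Phi$ decreases.

While some set $K$ of the new partition is not small, choose a superset $K^+$ that minimizes $b$. It is small, since $K$ lies in a piece that is not large. Replace $K$ by $K^+$ and every other set $S$ by $S\setminus K^+$. We have
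$$b(S\setminus K^+)+b(K^+\setminus S)\le b(S)+b(K^+),$$
and $K^+\setminus S$ contains $K$. So no $b$-value increases. We obtain a partition into small sets with smaller $\Phi$, and start again.

**Large pieces in all regions:** Choose one large piece $Z_i\subseteq X_i$ for each $i$. By the max-flow min-cut theorem, each $Z_i$ has $\kappa$ edge-disjoint paths to distinct centres. By (W1), any two of these pieces are joined by $\kappa$ walks of congestion $\lesssim1$, each of which contains a centre.

Each such walk from $Z_i$ has a segment from $Z_i$ to one of the other two pieces whose interior avoids all three. Thus each piece is joined to some other piece by at least $\kappa/2$ segments. After renaming, both $Z_1$ and $Z_2$ are joined to $Z_3$ in this way.

Direct these segments towards $Z_3$ and scale them to congestion 1. Flow integrality on their arcs gives a single linkage with $w_0$ paths from $Z_1$ and $w_0$ paths from $Z_2$, where $m\lesssim w_0\le\kappa/2$. All its paths end in $Z_3$, and their interiors avoid the three pieces.

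In each $R[Z_i]$, apply the flow-cut theorem with parameter $\varphi$, unit capacities, and unit weights on the endpoints of the linkage. Every endpoint has an edge that leaves its piece. So any cut that is found is a legal split. In that case we perform it and examine the pieces again.

Otherwise the endpoints are well-linked in each piece. Let $K_i=R[Z_i]$ for $i=1,2$. Let $\Omega$ be the union of the linkage and the component of $R[Z_3]$ in which it ends. The $2w_0$ starting nodes are well-linked in $\Omega$. Boosting gives sets $U_1,U_2$ with property 2, and we delete the other starting nodes from $\Omega$. Property 1 follows from (W1). Property 3 holds because distinct starting nodes come from distinct walks through centres. □

### 3.3 A switch with long cycles

A *station* consists of a cycle and two disjoint paths. Each path has at least one edge and meets the cycle only in its first node. The last nodes of the two paths are the *ports*. All other nodes form the *interior*.

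We now use the shorter of $K_1,K_2$ as a switch and the longer one to build stations.

**Lemma 9.** *One can find a number $L\ge1$, a subgraph $\Gamma\subseteq R$ with $\tau(\Gamma)\lesssim mL$, and $\gtrsim m$ disjoint stations in $R$ whose cycles have length at least $L$. Each station meets $\Gamma$ exactly in its ports. The set $P$ of all ports is well-linked in $\Gamma$ and is contained in $U_1$ or in $U_2$.*

*Proof.* Apply Lemma 4 in $K_i$, with $x_a=y_a$ ranging over $U_i$. This gives at most $q\lesssim1$ linkages and an all-pairs flow on $U_i$ composed of their paths. Each path carries at most $j$ flow, where $1\le j\lesssim1$.

Put $h=\lfloor w/(8j)\rfloor$, and let $L_i$ be the length of the $h$-th longest of these paths in $K_i$. By symmetry, assume $L_1\le L_2$. Put $L=\max(L_2,1)$.

**The switch:** Let $\Gamma$ be the union of those paths in $K_1$ that have length at most $L$. Then $\tau(\Gamma)\le qwL\lesssim mL$. Fewer than $h$ paths are omitted. By (W2), a set $U\subseteq U_1$ of at least $w/2$ nodes is well-linked in $\Gamma$.

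**The cycles:** One linkage in $K_2$ contains $r=\lceil h/q\rceil\gtrsim m$ paths of length at least $L_2$. Call them *long*, and mark their $2r$ endpoints. Join the marked nodes to nodes of $U$ by a linkage $\mathcal H$ in $\Omega$.

Extend $\mathcal H$ to a spanning tree of $\Omega$. As degrees are $\lesssim1$, we can cut this tree into subtrees that each contain at least 8 and $\lesssim1$ marked nodes. There are at most $r/4$ subtrees, so fewer than $r/4$ paths of $\mathcal H$ are cut.

Form a multigraph whose nodes are the subtrees. Its edges are the long paths for which both adjoining paths of $\mathcal H$ are uncut. It has at least $3r/4$ edges and degrees $\lesssim1$.

While at least $r/2$ edges remain, the average degree is at least 4. So there is a cycle with $O(\log r)$ edges, possibly a loop or a pair of parallel edges. Select it and delete its nodes, which removes $\lesssim1$ edges. We obtain $\gtrsim m$ disjoint cycles. Connecting their long paths inside the subtrees turns them into disjoint cycles of $R$. Each has positive integral length, and hence length at least $L$.

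**The ports:** For each cycle, take one subtree that it crosses, say along the path $Q$ between marked nodes $u$ and $u'$. The paths of $\mathcal H$ from $u$ and $u'$ are disjoint and lie in this subtree. Each meets $Q$ in an initial segment. Their remaining segments lead from the cycle to two nodes of $U$. They have at least one edge each, since the nodes of $U$ are leaves of $\Omega$. This completes the station. □

### 3.4 Access to the switch

A route from a terminal to a port might cross $\Gamma$ and the stations many times, at unrelated moments. The next lemma removes such crossings.

**Lemma 10.** *One can find a subgraph $\Gamma'\subseteq\Gamma$, an even number of the stations, called kept, a set of $\gtrsim M$ trains, and a forest $F$ containing their ends, such that:*

1. *The ports of the kept stations are well-linked in $\Gamma'$.*
2. *Each tree contains $\lesssim C$ of these ends and is rooted at a port of a kept station. Distinct trees belong to distinct stations.*
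3. *$F$ avoids the interiors of the kept stations.*
4. *The path from each of these ends to its root has length $\lesssim T$. From its first node in $\Gamma'$ on, it runs in $\Gamma'$, and this final segment has length $\lesssim L$.*

*Proof.* Join every port to a centre by Lemma 8, and continue with the flow of Lemma 7. Reverse the result and scale it by $M/|P|\lesssim C$. Now every end sends one unit to the ports, with congestion $\lesssim C$ and length $\lesssim MT$. By min-cost flow integrality, there is an integral flow $f$ with the same bounds.

Name the two ports of each station *first* and *second*. Let $\Gamma^+$ be the union of $\Gamma$ and the stations, omitting from each station its edge at the second port. Put $B=\lceil\lambda^{c_2}C\rceil$ for a large constant $c_2$.

**Rerouting:** Consider the min-cost flow problem with the same supplies and demands as $f$, and with two kinds of arcs:

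* the arcs of $f$, with cost 1 and with their flow values as capacities;
* both directions of every edge of $\Gamma^+$, with cost 0 and capacity $B$.

Take an integral optimum without cycles and decompose it into one simple path per end. Its congestion is $\lesssim C$. Its length is $\lesssim MT+B\tau(R)\lesssim MT$.

Let $p$ be an optimal node potential. Along an arc that carries flow, $p$ drops by at least the cost. An arc along which $p$ drops by more than the cost is saturated.

Let $\theta$ be a median of $p$ on the ports. No flow enters $\{p>\theta\}$ and at most $M$ units leave it. Hence at most $M/B$ edges of $\Gamma^+$ leave this set. The same holds for $\{p\ge\theta\}$. Call these at most $2M/B$ edges *crossing*.

**The middle level:** By (W2), a set $P'$ of all but $\lesssim M/B$ ports is well-linked in $\Gamma$ without the crossing edges. It lies in one of the classes $\{p>\theta\}$, $\{p=\theta\}$, $\{p<\theta\}$. For large $c_2$ it contains more than half of the ports, so it lies in $X=\{p=\theta\}$. Let $\Gamma'$ be the subgraph of $\Gamma$ induced by its nodes in $X$. Then $P'$ is well-linked in $\Gamma'$.

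Call a station *sound* if both its ports are in $P'$ and it has no crossing edge. Sound stations lie in $X$, and all but $\lesssim M/B$ stations are sound. Each port has demand $\lesssim C$, so $\lesssim MC/B$ paths finish outside $P'$. The exponents in these two bounds do not depend on $c_2$. We choose $c_2$ so that at least half of the stations are sound and at most $M/32$ paths finish outside $P'$. Then at least $M/32$ internal trains have both their paths finishing in $P'$.

Along such a path, $p$ never increases and finishes at $\theta$. Once the path reaches $X$, it therefore stays in $X$ and uses only arcs of cost 0. In $\Gamma^+$, the interior of a station is attached only through its first port. As the path is simple, it meets the interior of at most one sound station. After it reaches $\Gamma'$, it uses only edges of $\Gamma'$.

**Freeing stations:** Keep each sound station independently with probability $1/2$. One of the above trains *survives* if its two paths avoid the interiors of all kept stations. This has probability at least $1/4$. So with constant probability, an eighth of these trains survive and a quarter of the sound stations are kept. Drop one kept station if their number is odd.

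By (W1), extend the paths of the surviving trains inside $\Gamma'$, spreading them uniformly over the first ports of the kept stations. The congestion remains $\lesssim C$. The total length remains $\lesssim MT$, and the length spent in $\Gamma'$ is $\lesssim C\tau(\Gamma)\lesssim ML$.

Apply Lemma 3 with $\varepsilon=1/2$, using the length $\tau_e/T+\tau_e/L$ on edges of $\Gamma'$ and $\tau_e/T$ elsewhere. The resulting forest uses only arcs of the flow. Hence it avoids the kept interiors, and its paths towards the roots never leave $\Gamma'$. The average depth in the new lengths is $\lesssim1$. By Markov's inequality, half of the surviving trains satisfy both length bounds at both ends. □

## 4 The timetable

We now finish the proof of Proposition 2. If half of the trains of Lemma 10 have both ends in the same tree, Lemma 5 applies. So we keep only trains whose ends lie in different trees, and assume that there are $\gtrsim M$ of them. From now on, all stations are kept stations.

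### Description of the routes

In each station $a$, choose one port at random as its *entrance* $x_a$ and the other as its *exit* $y_a$. Direct the station from $x_a$ to the cycle, around the cycle, and on to $y_a$. Direct a tree of $F$ towards its root if the root is an entrance, and away from it otherwise. With probability $1/4$, a train has its source in an in-tree and its sink in an out-tree. Keep these trains.

Apply Lemma 4 in $\Gamma'$ to obtain linkages $\mathcal L_1,\dots,\mathcal L_q$ from exits to entrances, with $q\lesssim1$. They define a digraph on the stations. Each train has to travel in this digraph from the station of its source tree to that of its sink tree. Every station is the first or last one for $\lesssim C$ trains. Routing as in (W1) and rounding randomly gives simple paths with $\lesssim C$ trains per arc, and hence per station.

A route thus consists of a path in an in-tree, then stations alternating with linkage paths, and finally a path in an out-tree. Its segments in $\Gamma'$ are called *passages*. A passage has *type* 0 if it lies in $F$, and type $i$ if it is a path of $\mathcal L_i$. A passage of type 0 may be a single node.

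Summed over all routes,

* the number of stations is $\lesssim Cm=M$,
* the total transit time of their edges is $\lesssim C\tau(R)\lesssim MT$,
* the length of the linkage paths is $\lesssim Cq\tau(\Gamma)\lesssim ML$.

By Markov's inequality, there is an integer $\sigma\lesssim1$ such that $\gtrsim M$ trains satisfy the following: the route has at most $\sigma$ stations, each of total transit time at most $\sigma T$, and each passage has length at most $\sigma L$. Keep these trains. In particular, $L\le\sigma T$.

### A clock of random frequency

Define
$$\delta=\frac1{4(q+1)},\quad \eta=\frac\delta{2\sigma},\quad \gamma=\frac{\eta\delta}{16\sigma},\quad J=\frac1{\delta\gamma},\quad \beta=\frac{\eta}{16\sigma J}.$$
The number $J$ and the reciprocals of the other four are integers $\lesssim1$. Choose $\omega$ uniformly from $[\eta/L,\,2\eta/L]$. The *phase* of a time $t$ is $\omega t\bmod1$. During a passage, the phase advances by at most $\delta$.

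Let $\|\cdot\|$ denote the distance to the nearest integer. Call a station with cycle length $\ell$ *tuned* if
$$\|\omega j\ell\|\ge\gamma\ \text{ for }1\le j\le1/\delta,\qquad \|\omega j\ell\|\ge\beta\ \text{ for }1\le j\le J. \tag{2}$$

Since $\ell\ge L$, each $\omega j\ell$ is uniform on an interval of length at least $\eta$. Therefore $\Pr[\|\omega j\ell\|<\xi]\le4\xi/\eta$ for all $\xi>0$. A station fails to be tuned with probability at most $1/(2\sigma)$. In expectation, at least half of the trains use only tuned stations. Fix an $\omega$ for which a constant fraction do, and keep them.

**Lemma 11.** *A unit that enters a tuned station at any time can leave it with its phase in any prescribed closed interval of length $\delta$, using at most $J$ extra laps.*

*Proof.* By Dirichlet's approximation theorem and (2), some $1\le j\le1/\delta$ satisfies $\gamma\le\|\omega j\ell\|\le\delta$. The lap numbers $0,j,2j,\dots,j/\gamma$ move the exit phase around the whole circle in steps of at most $\delta$. □

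Give each train a *nominal timetable* in which its first passage begins at time 0. By Lemma 11, choose its lap numbers so that every passage of type $i$ begins with phase in $[4i\delta,(4i+1)\delta]$. This fixes a walk of length $\lesssim T$. Stations share no edges with $F$ or $\Gamma'$, so the walk never uses an edge twice in succession.

Each unit will follow the nominal timetable of its train, delayed by an integer *shift* whose phase lies in $[0,\delta)$. Its passages of type $i$ then stay within the phases $[4i\delta,(4i+3)\delta]$. These intervals are disjoint. Hence passages of different types never overlap in time.

### Analysis of conflicts

**Lemma 12.** *Suppose that the phases of all shifts lie in one half-open interval $I\subseteq[0,\delta)$ of length $\beta$. Then:*

1. *No edge is used in both directions at the same time.*
2. *Units of one train with distinct shifts never meet.*
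3. *Each train has a list of $\lesssim C$ pairs, each consisting of another train and an integer. One of its units can meet a unit of another train only if that train and the difference of the two shifts form a listed pair.*

*Proof.* An edge outside $\Gamma'$ that is used belongs to a single tree or a single station, and so has a fixed direction. In $\Gamma'$, only one type is active at a time. The trees or paths of that type are disjoint and directed. This proves the first claim.

Every visit to a port is part of a passage. Therefore two units can be at the same node at the same time only in the following cases.

* They are in the same tree. Then they pass its root simultaneously.
* They are on the same linkage path. Then they enter it simultaneously.
* They are in the interior of the same station, with cycle length $\ell$. A unit that enters at time $t$ can visit a node $v$ only at times $t+\mathrm{dist}(v)+j\ell$ with $0\le j\le J$, where $\mathrm{dist}(v)$ is the directed distance from the entrance. So the two entry times differ by $j\ell$ with $|j|\le J$.

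A train uses $\lesssim1$ trees, paths, and stations, and shares each with $\lesssim C$ trains. Each such sharing excludes at most $2J+1$ differences of shifts. This proves the third claim.

No train uses a tree, path, or station twice. So two of its units with distinct shifts can meet only if the shifts differ by $j\ell$ with $1\le|j|\le J$. But then $\|\omega j\ell\|<\beta$, which contradicts (2). □

### Choosing the start times

Divide an interval $[0,H)$ into $\nu$ *slots* of $8g/\beta$ consecutive integers. We require $H\ge1/\omega$. This can be achieved with $\nu\lesssim C$, because $1/\omega\lesssim L\lesssim gC$.

Each clock period begins with an interval of length $\delta/\omega\ge1$ in which the phase lies in $[0,\delta)$. So at least $\delta H/4$ integers in $[0,H)$ have such a phase. By pigeonhole, some interval $I$ as in Lemma 12 contains the phases of at least $\beta H/4$ of them. Call these integers *admissible*.

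The slots with fewer than $g$ admissible integers contain at most $\beta H/8$ admissible integers in total. Hence at least $\beta\nu/8$ slots contain $g$ or more.

Assign such slots to the trains one by one. A listed pair that refers to an earlier train excludes the slots meeting one translate of that train's slot. These are at most two slots. Thus $\lesssim C$ slots are excluded for each train, and a suitable $\nu\lesssim C$ always leaves one available. The units of a train take the first admissible integers of its slot as their shifts.

By Lemma 12 there are no conflicts. After a common translation that makes all start times non-negative, the horizon is $\lesssim H+T\lesssim T$. We have routed $\gtrsim M$ trains, as required.

Finally, we consider the running time. The events that violate (2) are unions of at most exponentially many intervals. We may therefore draw $\omega$ from a grid of rationals with polynomially many bits. The number of admissible integers in an interval is a difference of two sums of the form $\sum_s\lfloor\omega s+a\rfloor$, which Euclid's algorithm evaluates in polynomial time. A train is described by its walk, an offset, an interval of shifts, $\omega$, and $I$. All other steps handle trains and not individual units. This proves Proposition 2. □

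## 5 Consequences

### 5.1 Terminals that use several edges at once

Suppose now that node capacities apply only to units that pass through, while departures and arrivals are limited only by the edges.

**Corollary 13.** *Under this convention, and with the assumptions of Theorem 1, one can compute in expected polynomial time a flow without waiting whose horizon is*
$$O\big(\min\{\Delta\log^ck,\ \log^{c+1}(nk)\}\big)\cdot T_{\rm wait},$$
*where $\Delta$ is the largest degree of a terminal. In grids, the factor is $O(\log^ck)$.*

*Proof.* A terminal is visited at most $\Delta T_{\rm wait}$ times. So $T^*\le\Delta T_{\rm wait}$, and Theorem 1 gives the first bound.

For the second, replace every edge $e=uv$ by a path $u,u_e,v_e,v$ with transit times $0,\tau_e,0$. Call $u_e$ a *gate* of $u$. Solve the linear program of Section 2.1 in this graph, letting each commodity start at any gate of its source and finish at any gate of its sink. Its optimum $T'$ is at most $T_{\rm wait}$.

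Form trains with $g=\max\{1,\lfloor T'/k\rfloor\}$. Their number is polynomial in $nk$. At least half of each commodity's flow uses paths of length at most $2T'$. Let each train choose one of these paths with probability proportional to its flow. By Chernoff's bound, the congestion is $O(T'/g+\log n)$.

Apply Proposition 2. Gates have degree 2, and no unit uses an edge twice in succession. So the walks project to walks in $G$, and the resulting flow is feasible. □

### 5.2 The value of waiting

In the example of [14, Figure 6], waiting reduces the horizon from 5 to 4. For fractional flows, storage gains at most a factor of 2 [11]. On lanes, the gain is unbounded.

**Theorem 14.** *In the model of Section 1, the largest possible ratio $T_{\rm nowait}/T_{\rm wait}$ with $k$ commodities is $O(\log^ck)$. For infinitely many $k$, it is at least $(\log k)^{1/2-o(1)}$.*

*Proof.* The upper bound follows from Theorem 1. For the lower bound, we combine the colouring idea of [4, 14] with high girth.

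For large $\Delta$, the deletion argument of Erdős [9] gives a graph $Q$ on $k=\Delta^{\Theta(\Delta^2)}$ nodes with maximum degree at most $\Delta$, girth greater than $2\Delta^2$, and independence number $O(k\log\Delta/\Delta)$. To obtain it, take a random graph on $\Delta^{4\Delta^2}$ nodes with average degree $\Delta/4$, and delete the nodes of larger degree than $\Delta$ and one node of each short cycle.

Colour the edges of $Q$ properly with colours $1,\dots,\Delta+1$, using Vizing's theorem (see [10]). For each node $i$ of $Q$, create a path
$$P_i=(v_{i,0},\dots,v_{i,\Delta+2})$$
from $s_i$ to $t_i$. For each edge $ij$ of colour $a$, identify $v_{i,a}$ with $v_{j,a}$. All transit times are $\ell=12\Delta^2$, and all demands are $d=\Delta\ell$. A cycle of this network yields a closed trail in $Q$ with no more edges. So every cycle has more than $2\Delta^2$ edges.

**With waiting:** At each shared node, give the even times to one path and the odd times to the other. Start a unit on every path at every second time step. On each edge, all units wait zero steps or all wait one step, so as to obtain the required parity. The horizon is at most $2d+(\Delta+2)(\ell+1)=O(d)$.

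**Without waiting:** Consider a feasible horizon $H$. We may assume $H\le\Delta d=\Delta^2\ell$, since otherwise the bound below already holds. Two units that turn back into the same edge at the same node must do so at least $2\ell$ time steps apart. Hence there are at most $2k(\Delta+2)\Delta^2\le kd/2$ such turns in total.

A unit that never turns back uses at most $\Delta^2$ edges. By the girth bound, it follows its own path $P_i$. Such units with a common start time belong to distinct commodities, which form an independent set of $Q$. Therefore
$$(H+1)\cdot O(k\log\Delta/\Delta)\ge kd/2.$$
The ratio is $\Omega(\Delta/\log\Delta)$. Since $\log k=\Theta(\Delta^2\log\Delta)$, the claim follows. □

**Remark 15.** *As $T^*\le T_{\rm wait}$, the polylogarithmic factor relative to $T^*$ in Theorem 1 cannot be avoided. Only its exponent can be improved.*
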